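# Learning while Experimenting with False Alarms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent who does not discount operates an exponential bandit and can pay to look for evidence that it is bad. Damiano, Li and Suen show that when the evidence is conclusive, he looks for it on at most one interval of beliefs. We determine how far this result extends when the source also produces false alarms. Let successes arrive at rate $\lambda$ and false alarms at rate $\beta$ in the good state, and let alarms arrive at rate $\alpha>\beta$ in the bad state. If $\alpha\ne\lambda+\beta$, information is acquired on at most
$$\left\lceil \frac{\max\{\alpha,\lambda+\beta\}}{|\lambda+\beta-\alpha|}\right\rceil$$
intervals. For every value of the ratio the bound is attained, with arbitrarily rare false alarms and a suitable prize and information cost. If $\alpha=\lambda+\beta$, the number of intervals grows without limit as information becomes cheap. If the agent may suspend the risky arm while acquiring information, the largest possible number is exactly two.

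*JEL classification.* C61, D83

*Keywords.* Negative information, inconclusive news, stationary beliefs, delay differential equations.

## 1. Introduction

Exponential bandits (Keller, Rady and Cripps, 2005) owe much of their use in economics to the simplicity of their optimal policies. A single agent experiments above a cutoff belief and stops below it. The cutoff form survives when breakthroughs or breakdowns are inconclusive (Keller and Rady, 2010, 2015), although the value function must then be found from a differential-difference equation.

Damiano, Li and Suen (2020), henceforth DLS, give the agent a second activity: he can buy information that has no payoff of its own.[^1] Their *negative information* is a search for conclusive evidence that the arm is bad. It is used on at most one interval of beliefs, as insurance against futile experimentation. If the evidence arrives faster than success does, the upper end of the interval is a stationary belief, at which the agent follows a "perpetual" strategy. A drug developer who hears no news therefore runs at most one campaign of toxicological tests.

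Such tests sometimes raise an alarm about a sound project. In this paper we allow for that, keeping two states, one source and one kind of alarm, and we ask how many separate intervals of information acquisition there can be. The benefit of information, as DLS define it, still exceeds its cost on at most one interval. The optimal policy can nevertheless have many.

The answer depends on a comparison of two rates. While the agent acquires information, events occur at rate $\alpha$ in the bad state and at rate $\lambda+\beta$ in the good state. When these differ, let $\Lambda$ be the larger rate divided by their difference. We show that there are at most $\lceil\Lambda\rceil$ intervals, whatever the payoffs, and that this bound is attained for every value of $\Lambda$. For example, if $\alpha=0.99\lambda$, then for every sufficiently small $\beta>0$ there are payoffs with exactly one hundred intervals. An optimistic agent who observes nothing then starts and stops testing one hundred times. When $\alpha>\lambda+\beta$, each interval has its own stationary belief. When the two rates coincide, no bound holds uniformly over payoffs.

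The reason is an echo. An alarm lowers the log odds by a fixed amount, so its value depends on what the agent will do one jump further down. Any stretch of beliefs without information acquisition tends to reappear one jump higher, then two jumps higher, and so on. The drift of the belief between events blurs these copies, and $\Lambda$ determines how many can stay distinct.

Section 4 gives two qualifications. With payoffs held fixed, sufficiently rare false alarms leave at most one interval, so our examples with rare false alarms need a large prize relative to the cost of information. And if the arm can be suspended, the maximum over all parameters is two.

Related characterizations mostly concern news that settles the question at hand. Che and Mierendorff (2019) study conclusive sources, and extend their analysis to inconclusive ones when a single signal leads to action. Lizzeri, Shmaya and Yariv (2024) find at most one switch of exploration before conclusive news when exploration and exploitation are fully separated. In Zhong (2022) the agent designs his signal and acts when it arrives. With noisy signals in discrete time, Cornfeld, Lehrer and Solan (2024) give an example in which one source is used on separate intervals. We know of no earlier sharp bound on the number of intervals in a model of this kind.

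[^1]: Results of DLS are numbered as in their working paper of February 4, 2017.

## 2. Model

The state is $\mathcal G$ or $\mathcal B$, and $\gamma\in(0,1)$ is the agent's belief that it is $\mathcal G$. Time is continuous and there is no discounting. The risky arm costs $c>0$ per unit of time. In state $\mathcal G$ it succeeds at rate $\lambda$, which pays $\pi>c/\lambda$ and ends the problem. In state $\mathcal B$ it never succeeds. The agent can quit irreversibly ($Q$) for a payoff of zero.

Information acquired at intensity $\delta\in[0,1]$ costs $\delta k$ per unit of time, where $k>0$. It produces *alarms* at rate $\delta\alpha$ in state $\mathcal B$ and $\delta\beta$ in state $\mathcal G$, where $0<\beta<\alpha$. The model of DLS is the excluded case $\beta=0$. We choose units of time and money so that $\lambda=c=1$.

In the *main model* the arm runs until success or quitting. The agent either experiments only ($D$) or acquires information as well ($N$), and an interior $\delta$ mixes the two. In the *pure model* of Section 4.2 he may also suspend the arm while acquiring information ($N\dagger$), and may mix all three options. Thus, if $x$ is the intensity of the arm, $x=1$ in the main model, while $x\in[0,1]$ and $x+\delta\ge1$ in the pure model. Our lemmas cover both models.

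Define
$$z=\log\frac{(\pi-1)\gamma}{1-\gamma},\qquad b=\alpha-\beta,\qquad J=\log\frac\alpha\beta,\qquad \varepsilon=\frac{k}{\pi-1}.$$
By Bayes' rule, $z$ moves at rate $-x+b\delta$ between events and falls by $J$ at an alarm. Without information the agent would quit at $z=0$.

Let $\mu=1+\beta$ in the main model and $\mu=\beta$ in the pure model. This is the rate of events in state $\mathcal G$ under $N$ and under $N\dagger$, respectively. Put
$$v=\mu-\alpha,\qquad r=\frac\mu\beta\ge1,\qquad \Lambda=\frac{\max\{\alpha,\mu\}}{|v|}>1\quad(\text{for }v\ne0).$$
Then $v$ is the speed at which $z$ falls between events during information acquisition. Information is *slow* if $v>0$ and *fast* if $v<0$. In the pure model $v=-b<0$.

## 3. Analysis

Let $V(\gamma)$ be the value function. We work with the loss relative to full information, scaled as
$$R(z)=\frac{\gamma(\pi-1)-V(\gamma)}{1-\gamma}.$$
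In state $\mathcal B$ the loss is total expenditure. In state $\mathcal G$ the expected expenditure on the arm equals the probability of success. The loss in that state is therefore $\pi-1$ times the probability of quitting, plus the expected cost of information.

A history without success up to time $t$ has likelihood ratio $e^{z_t-z}$ between $\mathcal G$ and $\mathcal B$. The usual change of measure in sequential analysis (Siegmund, 1985) gives
$$R(z)=\inf\ \mathbb E_{\mathcal B}\left[\int_0^\tau\big(x_t+\delta_t(k+\varepsilon e^{z_t})\big)\,dt+e^{z_\tau}\mathbf 1_{\{\tau<\infty\}}\right],\tag{1}$$
where the infimum is over strategies and $\tau$ is the quitting time.

Each strategy has a loss of the form $A+A'e^z$ with $A,A'\ge0$. Hence $R$ is nonnegative, nondecreasing and concave as a function of $e^z$. Also $R\le R_0$, the loss without information, where $R_0(z)=e^z$ for $z\le0$ and $R_0(z)=1+z$ for $z\ge0$.

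Primes denote right derivatives. Define
$$g(z)=1-R'(z),\qquad F(z)=\alpha\big(R(z)-R(z-J)\big)-b-k-\varepsilon e^z .$$
The function $F$ is continuous. By concavity, $g$ is right-continuous, has left limits, and *can jump only upward*.

**Lemma 1.** *There is a number $q\le0$ such that $R(z)=e^z$ if and only if $z\le q$, and*
$$\min\{g(z),\ vg(z)-F(z)\}=0\qquad\text{for all }z\ge q.\tag{2}$$
*Moreover $0\le g\le1$, $g$ vanishes for large $z$, and $F(q)<0$. If $q<0$, then $g(q)>0$ and $v<0$, and in the main model $e^{-q}\le\alpha$.*

Equation (2) is the Bellman equation. Its first term is the rate at which the agent loses by choosing $D$, and its second is the rate at which he loses by acquiring information.

An *acquisition interval* is a connected component of the interior of $\{z>q:g(z)>0\}$. Let $M$ be the number of acquisition intervals.

With $C=\alpha J-b-k$, we have
$$F(z)=C-\varepsilon e^z-\alpha\int_{z-J}^z g(s)\,ds,\qquad F'(z)=\alpha g(z-J)-\alpha g(z)-\varepsilon e^z.\tag{3}$$
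To remove the explicit dependence on $z$, set $Y(z)=\mu e^{-z}g(z)/\varepsilon$. Then
$$F'(z)=\varepsilon e^z\left(\frac{Y(z-J)}r-1-\frac\alpha\mu Y(z)\right).\tag{4}$$
On an acquisition interval $F=vg$, and so
$$vY'(z)=\mu\left(\frac{Y(z-J)}r-1-Y(z)\right),\tag{5}$$
with the left side read as zero if $v=0$.

**Lemma 2.**

*(i) $Y$ is not a positive constant on any interval.*

*(ii) Finitely many points divide the line into intervals on each of which $Y$ agrees with an entire function, and $M$ is finite.*

*(iii) At the upper end $u$ of an acquisition interval, $g(u)=F(u)=0$. If $v>0$, then $g$ is continuous. If $v<0$, then $Y(u-J)\le r$, and $g$ can jump only at $q$ or at the upper end of an interval on which it vanishes.*

*(iv) The following policy is optimal. Quit when $z\le q$. On acquisition intervals choose $N$ in the main model and $N\dagger$ in the pure model. At their upper ends do the same if $v\ge0$, and mix with $D$ to keep the belief stationary if $v<0$. Elsewhere choose $D$. At all but finitely many $z>q$, the prescribed option is the only one that attains the minimum in the Bellman equation.*

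Lemmas 1 and 2 are proved in the appendix.

For $z\ge0$, the benefit of information in the sense of DLS is $(1-\gamma)[\alpha(R_0(z)-R_0(z-J))-b]$. It exceeds $k$ exactly when $F$, computed with $R_0$ in place of $R$, is positive. That function is concave on $z\ge0$, so the benefit exceeds the cost on at most one interval. Multiple intervals must therefore come from the interaction between present and future information acquisition.

To describe that interaction, suppose that $v\ne0$ and $M\ge1$. A *descent* is a maximal nondegenerate interval in $[q,\infty)$ on which $Y$ is strictly decreasing. By Lemma 2 the descents are finitely many disjoint closed intervals $[p_1,d_1],\dots,[p_m,d_m]$, listed from left to right. The function $Y$ is strictly decreasing below $q$, and nondecreasing on $[q,p_1]$ and on each $[d_j,p_{j+1}]$. Write $H_j=Y(p_j)$.

The upper ends $u_1<\dots<u_M$ of the acquisition intervals are among the $d_j$. Define $i$ and $\ell$ by
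$$u_1=d_i,\qquad \ell=m-i\ge M-1 .$$

The next lemma says that each descent is an echo of the previous one. Its proof is in the spirit of the counting of sign changes for delay equations (Mallet-Paret and Sell, 1996).

**Lemma 3.** *Suppose that $v\ne0$. For $1\le j<m$,*
$$d_j-J<p_j<d_{j+1}-J\qquad\text{and}\qquad H_j\ge r(H_{j+1}+1).$$

*Proof.* We first show that every descent $[p,d]$ satisfies
$$Y(p-J)\ge r\big(Y(p)+1\big),\qquad Y(d-J)\le r\big(Y(d)+1\big).\tag{6}$$
If $v>0$, then $Y$ is continuously differentiable on acquisition intervals. Its derivative is zero at $p$ and its left derivative at $d$ is nonpositive, so (5) gives (6). If $v<0$, the first inequality follows from $Y'(p)\le0$. The second follows from $Y'(d)\ge0$ when $Y(d)>0$, and from Lemma 2(iii) when $Y(d)=0$.

Fix $j<m$. We have $H_{j+1}>Y(d_{j+1})$, and $H_{j+1}>Y(d_j)$ by Lemma 2(i). Thus (6) gives
$$Y(p_{j+1}-J)\ge r(H_{j+1}+1)>\max\{Y(d_j-J),\,Y(d_{j+1}-J)\}.$$
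Being upper semicontinuous, $Y$ attains a maximum on $[d_j-J,d_{j+1}-J]$, and it does so in the interior. By Lemma 2(i) and (ii), a positive local maximum of $Y$ is the left end of a descent. Call this point $p_{\sigma(j)}$.

Since $p_{\sigma(j)}<d_{j+1}$, we have $\sigma(j)\le j+1$. Since $H_{\sigma(j)}\ge r(H_{j+1}+1)>H_{j+1}$, in fact $\sigma(j)\le j$. The open intervals $(d_j-J,d_{j+1}-J)$ are disjoint and ordered, so $\sigma$ is strictly increasing. Therefore $\sigma(j)=j$. ∎

Iterating the last inequality of the lemma from $H_m>0$ gives
$$H_j+1>1+r+\dots+r^{m-j}.\tag{7}$$

### 3.1. Slow negative information: $\alpha<\lambda+\beta$

**Proposition 1.** *In the main model with $v>0$, we have $M\le\lceil\Lambda\rceil$.*

*Proof.* We may assume $M\ge2$, so that $i<m$. Here $\Lambda=\mu/v$, and (5) gives $(Y+1)'\ge-\Lambda(Y+1)$ on $(p_i,d_i)$. We have $Y(d_i)=0$, and $d_i-p_i<J$ by Lemma 3. Hence $H_i+1\le e^{\Lambda J}$.

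On the other hand $r=\mu/\beta>\alpha/\beta=e^J$, so (7) gives $H_i>r^\ell>e^{(M-1)J}$. Thus $M-1<\Lambda$. ∎

With slow information the belief always falls in the absence of news. A sufficiently optimistic agent who observes nothing passes through every acquisition interval in turn. Proposition 1 therefore bounds the number of times he starts testing along this path.

### 3.2. Fast negative information: $\alpha>\lambda+\beta$

With fast information the belief rises within an acquisition interval until it reaches the upper end. It stays there until a success or an alarm, so $M$ is also the number of stationary beliefs. Now $r<e^J$, and the previous argument does not apply. We need three finer estimates. Write $\theta=\Lambda-1=\mu/|v|$.

**Lemma 4.** *Suppose that $v<0$ and $M\ge3$. Then:*

*(i) $1+r+\dots+r^{\ell-1}<e\,r^\theta$.*

*(ii) If $\ell=M-1\ge3$, then $r^{\ell-1}<r^\theta$.*

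*(iii) If $\ell=2$, then $y=\alpha/\beta$ satisfies $y^\Lambda-1>(\Lambda+\theta y)(y-1)$.*

*Proof.* We begin with three facts. First, $e^J=r\alpha/\mu=r(1+1/\theta)$, so
$$e^{\theta J}<e\,r^\theta.\tag{8}$$

Second, let $f=F/v$. By (2), $g\le f$ on $[q,\infty)$. By (3), $f'\le\Lambda f+\varepsilon e^z/|v|$. Integrating from $f(u_1)=0$ gives
$$Y(u_1+t)\le e^{\theta t}-1\qquad\text{for all }t\ge0.\tag{9}$$

Third,
$$d_{j+1}-J\in(p_j,d_j]\qquad\text{for }1\le j\le m-2.\tag{10}$$
Indeed, Lemma 3 places $d_{j+1}-J$ in $(p_j,p_{j+1})$. For $z$ slightly below $d_{j+1}$ we have $Y'(z)\le0$, so (5) and (6) give
$$Y(z-J)\ge r(Y(z)+1)>r(Y(d_{j+1})+1)\ge Y(d_{j+1}-J).$$
This excludes $d_{j+1}-J\in(d_j,p_{j+1})$, where $Y$ is nondecreasing.

Since $i\le m-2$, we can use (10) with $j=i$. It gives $d_{i+1}\le u_1+J$. If $\ell=M-1$, then $d_{i+1}=u_2$, and (10) with Lemma 2(iii) also gives
$$Y\le r\quad\text{on }[u_2-J,u_1].\tag{11}$$

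(i) We have $p_{i+1}<u_1+J$, so $H_{i+1}+1\le e^{\theta J}$ by (9). Now apply (7) and (8).

(ii) Let $p=p_{i+2}$ and $t=u_3-p$, noting that $d_{i+2}=u_3$. Solving (5) backward from $Y(u_3)=0$,
$$H_{i+2}=\int_p^{u_3}\theta e^{-\theta(s-p)}\left(\frac{Y(s-J)}r-1\right)ds .$$
The term in parentheses is at most $r^{-1}e^{\theta(s-J-u_1)}$. This follows from (11) if $s-J\le u_1$, and from (9) otherwise. Since $i+1\le m-2$, (10) gives $u_3\le u_2+J\le u_1+2J$. Hence
$$H_{i+2}\le r^{-1}\theta t\,e^{\theta(p-J-u_1)}\le r^{-1}\theta t\,e^{\theta(J-t)}\le r^{-1}e^{\theta J-1}<r^{\theta-1},$$
where we used $\theta te^{-\theta t}\le e^{-1}$ and (8). By (7), $H_{i+2}>r^{\ell-2}$, which proves (ii).

(iii) Here $M=3$. From (3) and $F(u_2)=F(u_3)=0$,
$$\alpha\int_{u_2-J}^{u_2}g-\alpha\int_{u_3-J}^{u_3}g=\varepsilon(e^{u_3}-e^{u_2}).$$
Let $w=\min\{u_2,u_3-J\}$. Cancel any overlap of the two integrals and drop the rest of the second, which is positive. This gives
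$$\alpha\int_{u_2-J}^{w}g>\varepsilon(e^{w+J}-e^{u_2}).$$
Since $\alpha g(s)=\varepsilon e^{s+J}Y(s)/r$, this says that $\int_{u_2-J}^we^s(Y(s)-r)\,ds>0$. By (11) we must have $w>u_1$. By (11) and (9),
$$\int_0^{w-u_1}e^s\big(e^{\theta s}-1-r\big)\,ds>0 .$$
The integrand changes sign once, from negative to positive, and $w-u_1\le J$. So the integral from $0$ to $J$ is also positive, that is, $y^\Lambda-1>\Lambda(1+r)(y-1)$. Finally, $\Lambda r=\theta y$. ∎

**Proposition 2.** *In the main model with $v<0$, we have $M\le\lceil\Lambda\rceil$.*

*Proof.* Let $n=\lceil\Lambda\rceil\ge2$, so that $\theta\le n-1$. Suppose that $M\ge n+1$. Then $\ell\ge n$.

If $\ell\ge n+1$, the sum in Lemma 4(i) is at least
$$r^{n-2}+r^{n-1}+r^n\ge3r^{n-1}>e\,r^\theta,$$
a contradiction. So $\ell=n=M-1$.

If $n\ge3$, Lemma 4(ii) gives $r^{n-1}<r^\theta$, again a contradiction.

If $n=2$, then $\theta\le1$, and convexity in the exponent gives $y^{1+\theta}\le(1-\theta)y+\theta y^2$. Thus $y^\Lambda-1\le(1+\theta y)(y-1)$, which contradicts Lemma 4(iii). ∎

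### 3.3. Attaining the bound

We make information so expensive that the agent declines it for almost a whole jump above the quitting belief. This creates a long gap whose echoes fade slowly. We then choose the prize so that the first $n-1$ echoes are gaps as well.

Let $S_j$ be the sum of $j$ independent exponential random variables with rate $\alpha$, with $S_0=0$.

**Lemma 5.** *Suppose that $v\ne0$, and let $n\ge2$ be an integer. Let $\omega$ satisfy $\alpha(\omega-2)>n|v|+1$, and suppose that $L=J-\omega>2$. Set*
$$k=\alpha(L+1),\qquad \pi=1+ke^{nJ}.\tag{12}$$
*Then $q=0$, and:*

*(i) $g(jJ+t)\le\Pr\{t-vS_j\notin[0,L)\}$ for all integers $j\ge0$ and all $t\in[0,L)$.*

*(ii) For $j=0,\dots,n-1$, $g$ is positive somewhere in $[jJ+L,(j+1)J]$.*

*Proof.* For $z<L$ we have $R(z)<1+L$, so $F(z)<-b\le vg(z)$. By (2), $g=0$ on $[q,L)$. Lemma 1 then gives $q=0$, and (i) holds for $j=0$.

On an acquisition interval, (3) gives $vg'(z)+\alpha g(z)\le\alpha g(z-J)$. The function $g$ vanishes at the lower end if $v>0$, and at the upper end if $v<0$. Integrating from that end, and using $g\ge0$ to extend the range of integration,
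$$g(z)\le\int_0^\infty\alpha e^{-\alpha s}g(z-J-vs)\,ds .$$
This extends to lower endpoints by right-continuity and is trivial where $g=0$. So it holds for all $z\ge0$.

Apply it at $z=(j+1)J+t$. If $t-vs\in[0,L)$, bound $g(jJ+t-vs)$ by the induction hypothesis. Otherwise bound it by $1$, and note that $t-vs-vS_j$ then lies outside $[0,L)$ with certainty. This proves (i) by induction.

By (i), $\alpha\int_0^Lg(jJ+t)\,dt\le\alpha|v|\,\mathbb ES_j=j|v|$. Also $\varepsilon=e^{-nJ}$ and $C=\alpha(\omega-1)-b>n|v|+1$. Suppose that $g=0$ throughout $[jJ+L,(j+1)J]$. At $z=(j+1)J$, (3) gives $F(z)\ge C-1-j|v|>0$, while (2) gives $F(z)\le0$. This contradiction proves (ii). ∎

By part (ii), $M\ge n$ provided that, for each $j=1,\dots,n-1$, $g$ vanishes on some open subinterval of $(jJ,jJ+L)$. If this fails for some $j$, then (2) and right-continuity give
$$F=vg\quad\text{on }[jJ,jJ+L).\tag{13}$$

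**Proposition 3.** *In the main model, fix a positive $\alpha_0\ne1$, and let $\Lambda_0=\max\{\alpha_0,1\}/|1-\alpha_0|$. For all $(\alpha,\beta)$ sufficiently close to $(\alpha_0,0)$ with $\beta>0$, there are $\pi$ and $k$ for which at least $\lceil\Lambda_0\rceil$ acquisition intervals are separated from one another by intervals of experimentation only. In particular, the bounds of Propositions 1 and 2 are each attained for every $\Lambda>1$, with $\beta$ arbitrarily small.*

*Proof.* Let $n=\lceil\Lambda_0\rceil$. Fix one $\omega$ that satisfies the condition of Lemma 5 on a neighborhood of $(\alpha_0,0)$, and use the payoffs (12). As $(\alpha,\beta)\to(\alpha_0,0)$, we have $J\to\infty$.

Suppose that (13) holds for some $j\in\{1,\dots,n-1\}$. Integrating (3) over an interval $I=[z,z+1]\subset[jJ,jJ+L)$ gives
$$\varepsilon e^z\le\alpha\sup_{I-J}g+|v|\sup_Ig .\tag{14}$$
Take $z=jJ+L-2$ if $\alpha_0<1$, and $z=jJ$ if $\alpha_0>1$. In both cases, by Lemma 5(i) and Markov's inequality, each supremum is at most
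$$\Pr\{|v|S_n\ge L-2\}\le(1-\eta|v|/\alpha)^{-n}e^{-\eta(L-2)}$$
for any $\eta\in(0,\alpha/|v|)$. So for fixed positive $\eta<\alpha_0/|1-\alpha_0|$, the right side of (14) is $O(e^{-\eta J})$.

If $\alpha_0<1$, then $\alpha_0/|1-\alpha_0|=\Lambda_0-1>n-2$, and we can take $\eta>n-2$. The left side of (14) is at least $e^{-(n-2)J-\omega-2}$.

If $\alpha_0>1$, then $\alpha_0/|1-\alpha_0|=\Lambda_0>n-1$, and we can take $\eta>n-1$. The left side of (14) is at least $e^{-(n-1)J}$.

In both cases (14) fails for large $J$, which proves the first claim. For the second, take $\alpha=\alpha_0(1+\beta)$, so that $\Lambda=\Lambda_0$. Every $\Lambda_0>1$ arises from one $\alpha_0<1$ and from one $\alpha_0>1$. ∎

It remains to consider the boundary between slow and fast information. There the belief does not drift during information acquisition, so nothing blurs the echoes.

**Proposition 4.** *In the main model with $v=0$, $M$ is at least the number of integers $j\ge1$ such that*
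$$\left(\frac\alpha\beta\right)^j<\frac{(\pi-1)(\alpha J-1-k)}{k}.$$
*In particular, for fixed $\alpha=1+\beta$ and fixed $\pi$, $M\to\infty$ as $k\to0$.*

*Proof.* By Lemma 1, $q=0$ and $F(0)<0$. Hence $g=0$ on $[0,L)$ for some $L\in(0,J)$. If $z\ge0$ and $g(z)>0$, then $F$ vanishes on a right neighborhood of $z$, and (3) gives $g(z)<g(z-J)$. By induction, $g=0$ on every $[jJ,jJ+L)$ with $j\ge0$.

By (2), $F(jJ)\le0$, so $\alpha\int_{(j-1)J}^{jJ}g\ge C-\varepsilon e^{jJ}$. Thus $((j-1)J,jJ)$ contains an acquisition interval whenever $\varepsilon e^{jJ}<C$. Since $b=1$, this is the displayed condition. The last claim follows from $\alpha J>\alpha-\beta=1$. ∎

The parameters here need not be extreme. With $\lambda=c=\beta=1$, $\alpha=2$, $\pi=11$ and $k=0.01$, the right side is about $376$, so there are at least eight acquisition intervals.

## 4. Extensions

### 4.1. Rare false alarms with fixed payoffs

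In Proposition 3 the ratio of the prize to the cost of information grows as false alarms become rare. This is unavoidable.

**Proposition 5.** *In the main model with $v\ne0$, if $M\ge2$, then*
$$\left(\frac{1+\beta}\beta\right)^{M-1}<\max\{1,\alpha\}\,\frac{(1+\beta)(\pi-1)}k .$$
*In particular, for fixed $\alpha$, $\pi$ and $k$, we have $M\le1$ for all sufficiently small $\beta$.*

*Proof.* By (7), $H_1>r^{M-1}$. By Lemma 1, $H_1\le\mu e^{-q}/\varepsilon\le\mu\max\{1,\alpha\}/\varepsilon$. ∎

The single interval in Propositions 2 and 5 of DLS is therefore robust at each specification of payoffs. By Proposition 3, it is not robust uniformly over payoffs. Whether false alarms can be ignored depends on how $\beta$ compares with $k/(\pi-1)$.

### 4.2. Pure information acquisition

When the arm can be suspended, Lemma 2(iv) shows that the agent suspends it throughout each acquisition interval. The absence of success then no longer offsets the absence of alarms, and the echo is weak. With conclusive news DLS again find at most one interval.

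**Proposition 6.** *In the pure model, $M\le2$ for all parameters. For every $\alpha$ and all sufficiently small $\beta>0$, there are $\pi$ and $k$ for which $M=2$.*

*Proof.* Here $r=1$. Suppose that $M\ge3$. Lemma 4(i) gives $\ell<e$, so $\ell=2$. Since $y=1+1/\theta$, Lemma 4(iii) becomes
$$\left(1+\frac1\theta\right)^\theta>2+\frac\theta{1+\theta}.$$
Both sides increase in $\theta$. For $\theta\le1$ the left side is at most $2$. For $1\le\theta\le3$ it is at most $64/27$, while the right side is at least $5/2$. For $\theta\ge3$ it is less than $e$, while the right side is at least $11/4$. The inequality therefore never holds, and $M\le2$.

For the example, fix $\alpha$ and apply Lemma 5 with $n=2$ and $\omega$ independent of $\beta$. Suppose that (13) holds for $j=1$. On $[J,J+L)$ we then have $F=-bg$ and $g(z-J)=0$, so
$$bg'=\alpha g+\varepsilon e^z\ge bg+\varepsilon e^z .$$
Hence $(e^{-z}g)'\ge\varepsilon/b$, and the left limit of $g$ at $J+L$ is at least
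$$\frac{\varepsilon e^{J+L}L}{b}=\frac{e^{-\omega}L}b .$$
This exceeds $1$ for small $\beta$, contradicting $g\le1$. Thus $M\ge2$. ∎

## 5. Discussion

With conclusive news, the comparison between the rates of information and of success decides whether the agent has a stationary belief. With false alarms, the same comparison also decides how fragmented his policy can be. Repeatedly stopping and resuming a test can be optimal with two states, constant costs and no news at all. For this to happen many times, the arm must keep running during tests, and the two kinds of silence must nearly cancel.

Our proofs use two features of the model that we have not relaxed. Without discounting, the loss is linear in log odds wherever the agent only experiments. With one kind of alarm, equation (5) has a single delay, which lets us match each descent with the preceding one. We do not know the corresponding bounds with discounting or with alarms of several strengths.

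## Appendix

*Proof of Lemma 1.* The function $e^{-z}R(z)$ is continuous, nonincreasing and at most $1$, and it is below $1$ for $z>0$. So $R(z)=e^z$ exactly when $z\le q$, for some $q\in[-\infty,0]$. The same monotonicity gives $R'\le R$.

Let $z>q$ be a point at which $R$ is differentiable. Near $z$, the loss from quitting exceeds $R$ by a fixed margin, so quitting can be ignored over a short time $t$. Apply the principle of optimality to (1) at the earlier of $t$ and the first alarm, and expand to first order:
$$0=\inf\int_0^t\Big[x_sg(z)-\delta_s\big(bg(z)+F(z)\big)\Big]ds+o(t).$$
The error is uniform in the controls, because they are bounded and $R$ is locally Lipschitz. Hence the minimum of
$$xg(z)-\delta\big(bg(z)+F(z)\big)\tag{15}$$
over feasible $(x,\delta)$ is zero.

Expression (15) equals $g$ under $D$, $(1-b)g-F$ under $N$, and $-bg-F$ under $N\dagger$. The term for $N$ is the sum of the other two, so it is redundant in the pure model. This gives (2) at points of differentiability, and everywhere by right-continuity. It follows that $g\ge0$, since $g=1-e^z$ below $q$. Also $g\le1$, because $R$ is nondecreasing.

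If $q<z<0$, then $R'(z)\le e^z<1$, so $g(z)>0$ and
$$0=vg(z)-F(z)\ge vg(z)+b+k-\alpha e^z .$$
Since $vg+b\ge0$, we get $e^z\ge k/\alpha$, so $q$ is finite. Directly,
$$F(q)=b(e^q-1)-k-\varepsilon e^q<0.$$
If $q<0$, then $g(q)\ge1-e^q>0$, so $vg(q)=F(q)$ and $v<0$. In the main model we then have $vg+b\ge v+b=1$, and the earlier inequality gives $\alpha e^q\ge1$.

Finally, $F(z)\le\alpha J-\varepsilon e^z<-|v|$ for large $z$, and there (2) forces $g=0$. ∎

*Proof of Lemma 2.* (i) Suppose that $Y$ equals a constant $h>0$ on an open interval. The interval lies above $q$, because $Y$ is strictly decreasing below $q$. By (5), $Y$ equals $r(h+1)$ on the interval shifted down by $J$. Repeating the shift leads below $q$, a contradiction.

(iii) If $g(u)>0$, right-continuity would extend the acquisition interval past $u$. So $g(u)=0$. As $g$ cannot jump down, its left limit at $u$ is zero, and so $F(u)=0$.

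If $v>0$, then $q=0$ and $g=\max\{F,0\}/v$ on $[0,\infty)$, with $g(0)=0$. So $g$ is continuous.

If $v<0$, then (2) gives $0\le g\le F/v$ on $[q,\infty)$. Thus $F\le0$ there, and $g$ is continuous at every zero of $F$ above $q$. On an interval above $q$ where $F<0$, the ratio $vg/F$ takes only the values $0$ and $1$. It is right-continuous, has left limits and cannot jump down, so it is nondecreasing. This proves the claim about jumps. Since $F\le0=F(u)$, we have $F'(u)\le0$, and (4) gives $Y(u-J)\le r$.

(ii) Suppose that $Y$ has finitely many entire pieces below some $z_0\ge q$, as it does for $z_0=q$. By (i), finitely many points divide $(z_0,z_0+J)$ into open intervals $I$ on which $Y(z-J)-r$ is entire and has a constant strict sign. Fix such an $I$.

- If $v>0$, then by (4) $F'$ has that sign at every zero of $F$. So $F$ has at most one zero in $I$.
- If $v<0$, a zero of $F$ in $I$ would be a maximum at which $F$ is differentiable with nonzero derivative. So $F<0$ on $I$, and $vg/F$ changes value at most once.
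- If $v=0$, then $F\le0$. If the sign is negative, $F$ is strictly decreasing, hence negative on $I$. If it is positive, $F$ increases wherever it is negative, so it stays at zero once it gets there. From then on (4) gives $Y=Y(z-J)/r-1>0$.

In every case $I$ splits into at most two intervals. On the interior of each, either $g=0$ and $F<0$, or $g>0$ and (5) holds. Equation (5) is linear with entire forcing, so $Y$ is entire on each. This advances $z_0$ by $J$. Since $g=0$ and $F<0$ for large $z$, finitely many steps suffice.

(iv) Under the stated policy, the belief moves at piecewise constant speed between alarms, or stays at a point where $F=0$. Expression (15) vanishes along the path at almost every time, and $R$ is piecewise continuously differentiable. So in state $\mathcal B$, $R(z_{t\wedge\tau})$ plus the running cost in (1) accumulated by time $t\wedge\tau$ is a martingale.

The running cost is at least $\min\{1,k\}$ per unit of time and $R\ge0$, so $\tau$ is finite almost surely. At $\tau$ we have $R(z_\tau)=e^{z_\tau}$. By Fatou's lemma the loss from the policy is at most $R(z)$, so the policy is optimal.

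By the proof of (ii), at all but finitely many $z>q$ exactly one term in (2) is zero and the other is positive. In the pure model their sum, the term for $N$, is then positive too. This proves the last claim. ∎

## References

Che, Y.-K., and Mierendorff, K. "Optimal dynamic allocation of attention," *American Economic Review* 109 (2019): 2993–3029.

Cornfeld, Y., Lehrer, E., and Solan, E. "Choosing a consultant in a dynamic investment problem," arXiv:2404.19507, 2024.

Damiano, E., Li, H., and Suen, W. "Learning while experimenting," *Economic Journal* 130 (2020): 65–92. Working paper version, February 4, 2017.

Keller, G., and Rady, S. "Strategic experimentation with Poisson bandits," *Theoretical Economics* 5 (2010): 275–311.

Keller, G., and Rady, S. "Breakdowns," *Theoretical Economics* 10 (2015): 175–202.

Keller, G., Rady, S., and Cripps, M. "Strategic experimentation with exponential bandits," *Econometrica* 73 (2005): 39–68.

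Lizzeri, A., Shmaya, E., and Yariv, L. "Disentangling exploration from exploitation," arXiv:2404.19116, 2024.

Mallet-Paret, J., and Sell, G. R. "Systems of differential delay equations: Floquet multipliers and discrete Lyapunov functions," *Journal of Differential Equations* 125 (1996): 385–440.

Siegmund, D. *Sequential Analysis: Tests and Confidence Intervals*. Springer, 1985.

Zhong, W. "Optimal dynamic information acquisition," *Econometrica* 90 (2022): 1537–1582.
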